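\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal Acceleration of Barzilai--Borwein Methods on Strictly
Convex Quadratics via Switching of Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
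With any fixed spectral weight, the Barzilai--Borwein method has the
worst-case factor $(\kappa-1)/(\kappa+1)$ of steepest descent.  We show
that the same steps, with the weights switched in an order fixed in
advance, attain the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of
conjugate gradients.  One explicit sequence of power weights works for
every Hessian, dimension, and starting point, with a nonasymptotic bound
and no spectral information.  Without the delay, it gives an optimal
gradient method that never exceeds the Cauchy step.  The proof uses a
geometric mean of weighted norms as a Lyapunov function.  Random
exponents of size $O(\log\kappa)$ already give complexity
$\kappa^{1/2+\delta}$ for any fixed $\delta>0$.  Finally, a
problem-independent random sequence of plain BB1 and BB2 steps improves
on the worst case of either rule by a factor
$\exp(c(\log\kappa)^{1/3})$.
\end{abstract}

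\section{Introduction}\label{sec:introduction}

We minimize the quadratic
\[
  f(x)=\frac12(x-x_*)^TH(x-x_*),\qquad
  H=H^T,\quad \sigma(H)\subset[a,b]\subset(0,\infty),\quad \kappa=b/a,
\]
by gradient steps $x_{k+1}=x_k-\alpha_kg_k$, whose lengths are weighted
Rayleigh quotients:
\begin{equation}\label{eq:method}
  g_{k+1}=(I-\alpha_kH)g_k,\qquad
  \alpha_k=\frac{g_{k-d}^TH^{\tau_k}g_{k-d}}
                {g_{k-d}^TH^{\tau_k+1}g_{k-d}},\qquad g_{-1}:=g_0 .
\end{equation}
Here $d\in\{0,1\}$ is the delay, and the exponents $\tau_k\ge0$ are
integers.  For $d=1$, the exponents $0$ and $1$ give the
Barzilai--Borwein steps BB1 and BB2 \cite{BB}.  For $d=0$, they give the
Cauchy and minimal-gradient steps.

Convergence of the BB method is due to Raydan \cite{Raydan}, and its
$R$-linear rate to Dai and Liao \cite{DaiLiao}.  Friedlander,
Mart\'inez, Molina, and Raydan proved convergence when the exponent
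varies in a finite set \cite{FMMR}.  Switching between two exponents is
a standard practical device \cite{DaiYuan,DaiFletcher,ZGD}, but the
general bounds for fixed and switched rules give the factor $1-1/\kappa$
\cite{LiSun,LiHuang}.  Yang and Yuan showed that all fixed spectral
weights induce conjugate homogeneous maps on a closed cone, and so share
one growth radius \cite{YYCone}.  When $a$ and $b$ are the extreme
eigenvalues, the sharp factor is $(\kappa-1)/(\kappa+1)$ \cite{YYSharp};
see \cite{PWZ} for $d=0$.  Thus no fixed weight improves on the worst
case of steepest descent.  The Chebyshev factor
\[
  \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\]
is reached by gradient methods of another kind.  They place the
reciprocal steps at Chebyshev or arcsine-distributed points of a known or
estimated spectral interval \cite{Young,PZ,Gonzaga,Kalousek,AP}.

The conjugacy of \cite{YYCone} removes a constant shift of the exponents,
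but it does not remove their differences.  We show that these
differences suffice for optimal acceleration.  For $k=\sum_ie_i2^i\ge2$
with $e_i\in\{0,1\}$, put
\begin{equation}\label{eq:schedule}
  s=\lfloor\log_2k\rfloor,\qquad
  r_k=\log\tan\Bigl(\frac\pi2\sum_ie_i2^{-i-1}\Bigr),\qquad
  \tau_k=s^{11}\bigl\lfloor s^2(s+r_k)\bigr\rfloor,
\end{equation}
and let $\tau_0=\tau_1=0$.  With this one sequence, for every $\delta>0$
and $\kappa\ge2$, the method \eqref{eq:method} satisfies
$\norm{g_k}\le\varepsilon\norm{g_0}$ as soon as
\begin{equation}\label{eq:complexity}
  k\ge\frac{\sqrt\kappa}{2}
  \Bigl((1+\delta)\log\frac1\varepsilon+C_\delta\log^{16}\kappa\Bigr).
\end{equation}
Up to $1+\delta$, the leading constant is that of conjugate gradients.
The method has no momentum, relaxation, test, or estimate of $a$ or $b$.
We also prove that the two classical exponents alone give an unbounded
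gain.  A suitable random sequence of BB1 and BB2 steps needs
$O\bigl(\kappa e^{-c(\log\kappa)^{1/3}}\log(\kappa/\varepsilon)\bigr)$
iterations from every start.  To our knowledge, these are the first
$o(\kappa)$ worst-case bounds for \eqref{eq:method} with exponents
prescribed in advance.

Our Lyapunov function is a geometric mean of the norms
$\norm{H^{t/2}g}$ over a range of $t$.  It is related to the geometric
mean of the two endpoint components in \cite{YYSharp,YYLyapunov}.  We
bound its increments by affine functions of the slopes of
$t\mapsto\log g^TH^tg$, chosen to be tangent at the arcsine
configuration.  After averaging, every increment of the slope has the
same coefficient.  Only the total increment matters, and it is at most
$\log\kappa$ for every $g$.  As in \cite{PZ,Kalousek,AP}, we use the
constancy of the arcsine potential.

Section~\ref{sec:lyapunov} gives the one-step estimates.
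Section~\ref{sec:optimal} averages them and proves the accelerated rates.
Section~\ref{sec:two} treats BB1 and BB2.  The letters $C$ and $c$ denote
positive absolute constants, and $\Lambda=\log\kappa$.

\section{Lyapunov functions for power weights}\label{sec:lyapunov}

For $u\ne0$ and $t\in\R$, set
\[
  F_u(t)=\log u^TH^tu,\qquad \mu_t(u)=e^{F_u(t+1)-F_u(t)}.
\]
The function $F_u$ is convex, with slopes in $[\log a,\log b]$.  Hence
$\mu_t(u)\in[a,b]$ is nondecreasing in $t$, and
$\alpha_k=1/\mu_{\tau_k}(g_{k-d})$.  With $u=g_{k-d}$, write $F_k=F_u$
and, for a function $\varphi$ of the spectral variable $\lambda$,
\[
  \E_{k,t}\,\varphi=\frac{u^TH^t\varphi(H)u}{u^TH^tu},\qquad
  \norm{\varphi}_{k,t}=(\E_{k,t}\,\varphi^8)^{1/8}.
\]
This is an expectation under a probability measure on $\sigma(H)$.

All lemmas below hold for any initial pair with
$g_0=(I-\alpha_{-1}H)g_{-1}$ and $0\le\alpha_{-1}\le1/a$.  The start in
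\eqref{eq:method} is the case $\alpha_{-1}=0$.

\subsection{Absorbing the delay}

Let $w_k=(I-\alpha_{k-1}H)g_k$, and define
\[
  V_k=F_{g_k}\quad(d=0),\qquad
  V_k=\tfrac12F_{g_{k-1}}+\tfrac12F_{w_k}\quad(d=1).
\]
For $\alpha_{-1}=0$, one has $V_0=F_{g_0}$.  Once $g_k=0$, we set
$V_k=-\infty$ and $\alpha_k=1/b$.  The convergence bounds are then
trivial, so the lemmas of this section concern steps with $g_k\ne0$.
The slopes of $V_k$ lie in $[\log a,\log b]$, whence
\begin{equation}\label{eq:shift}
  \bigl|(V_k-V_{k'})(t)-(V_k-V_{k'})(0)\bigr|\le\Lambda|t| .
\end{equation}

\begin{lemma}\label{lem:delay}
For every $t\in\R$,
\begin{gather}
  F_{g_k}(t)\le V_k(t)\le F_k(t)+2\Lambda,\label{eq:sandwich}\\
  V_{k+1}(t)-V_k(t)\le2\log\norm{1-\alpha_k\lambda}_{k,t}\le2\Lambda,
  \label{eq:increment}\\
  |F_k(t)-V_k(t)|\le2\Lambda+|V_k(t)-V_{k-1}(t)|\qquad(k\ge1).
  \label{eq:FV}
\end{gather}
\end{lemma}

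\begin{proof}
Note that $|1-\alpha\lambda|\le\kappa$ for $0\le\alpha\le1/a$.  For
$d=0$, the assertions reduce to the bound of the $L^2$ norm by the $L^8$
norm.

Let $d=1$, and work coordinatewise in an eigenbasis of $H$.  Then
\[
  g_k^2=|g_{k-1}|\,|w_k|,\qquad
  w_{k+1}^2=\bigl|(1-\alpha_k\lambda)^4g_{k-1}\bigr|\,|w_k|,\qquad
  |w_k|\le\kappa^2|g_{k-1}|.
\]
Multiply the two identities by $\lambda^t$, sum, and apply the
Cauchy--Schwarz inequality.  This gives
\[
  F_{g_k}(t)\le V_k(t),\qquad
  F_{w_{k+1}}(t)\le V_k(t)+4\log\norm{1-\alpha_k\lambda}_{k,t}.
\]
Their average is \eqref{eq:increment}, and the bound on $w_k$ completes
\eqref{eq:sandwich}.  Finally,
$V_k-2\Lambda\le F_k=F_{g_{k-1}}\le V_{k-1}$ gives \eqref{eq:FV}.
\end{proof}

\begin{lemma}\label{lem:monotone}
If $t\le\tau_k-8$, then $V_{k+1}(t)\le V_k(t)-a\alpha_k/4$.  In
particular, $V_k(-8)$ is nonincreasing, and
$V_k(0)\le V_{k'}(0)+8\Lambda$ for $k\ge k'$.
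\end{lemma}

\begin{proof}
For $\xi\ge0$, one has $(1-\xi)^6\le1+\xi^7/8$.  This is clear for
$\xi\le1$, and for $\xi\ge1$ it follows from
$(\xi-1)^6/\xi^7\le6^6/7^7<1/8$.  Therefore
\[
  (1-\xi)^8\le\frac{(1-\xi)^2}{8}\sum_{i=0}^7(8-i)\xi^i
  =1-\frac98\xi+\frac18\xi^9 .
\]
Write $\mu_t=\mu_t(g_{k-d})$.  Since $\alpha_k\mu_{t+i}\le1$ for $i\le8$,
\[
  \E_{k,t}(\alpha_k\lambda)^9=\prod_{i=0}^8\alpha_k\mu_{t+i}
  \le\alpha_k\mu_t=\E_{k,t}(\alpha_k\lambda).
\]
Thus $\norm{1-\alpha_k\lambda}_{k,t}^8\le1-\alpha_k\mu_t\le
e^{-a\alpha_k}$.  Apply \eqref{eq:increment} and \eqref{eq:shift}.
\end{proof}

\subsection{Affine bounds for one step}

Fix an integer $h>8$, and consider the nondecreasing secant slopes
\[
  z_l(k)=\frac{F_k(hl+h)-F_k(hl)}{h},\qquad l\in\Z .
\]
For a nondecreasing sequence $z$, write
$\Delta_{ij}z=z_{\max(i,j)}-z_{\min(i,j)-1}\ge0$.

For $\theta\notin[0,1]$, let
$A(\theta)=|\theta-1|^{\theta-1}|\theta|^{-\theta}$.  Maximizing
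$|1-\xi|\xi^{-\theta}$ shows that
\begin{equation}\label{eq:tangent}
  |1-\xi|\le A(\theta)\xi^\theta
  \quad\text{if }\theta>1,\ \xi\ge1,
  \quad\text{or if }\theta<0,\ 0<\xi\le1,
\end{equation}
with equality at $\xi=\theta/(\theta-1)$.  Since $A(\theta)=A(1-\theta)$,
and $\theta A(\theta)=(1-1/\theta)^{\theta-1}$ for $\theta>1$,
\begin{equation}\label{eq:A}
  \frac1{e(1+|\theta|)}\le A(\theta)\le\min\Bigl\{1,\frac1{|\theta|}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:affine}
Let $\tau_k=hj$ and $i,j\in\Z$.  Put $\Delta=\Delta_{ij}z(k)$ and
$D=\frac12\bigl(V_{k+1}(hi)-V_k(hi)\bigr)$.
\begin{enumerate}
\item[\textnormal{(i)}] One always has $D\le1+\Delta$.
\item[\textnormal{(ii)}] If $i<j$, then $D\le0$.
\item[\textnormal{(iii)}] Let $|\theta|\le h/8$.  If $i>j$ and
$\theta>1$, or if $i<j$ and $\theta<0$, then
\[
  D\le\log A(\theta)+\frac8{hA(\theta)}+|\theta|\Delta .
\]
\end{enumerate}
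\end{lemma}

\begin{proof}
Let $\xi=\alpha_k\lambda$ and $y=-\log\alpha_k\in[z_{j-1},z_j]$.  By
convexity,
\begin{equation}\label{eq:moments}
  \log\norm{\xi^\theta}_{k,hi}
  =\frac{F_k(hi+8\theta)-F_k(hi)}8-\theta y
  \le\begin{cases}
    \theta(z_i-y),&0<\theta\le h/8,\\
    |\theta|(y-z_{i-1}),&-h/8\le\theta<0.
  \end{cases}
\end{equation}
Both bounds are at most $|\theta|\Delta$.  Taking $\theta=1$ and using
\eqref{eq:increment} gives $D\le\log(1+e^\Delta)$, hence (i).  Part (ii)
follows from Lemma~\ref{lem:monotone}.

For (iii), let $\theta'=-h/8$ if $i>j$, and $\theta'=h/8$ if $i<j$.  By
\eqref{eq:moments}, $\norm{\xi^{\theta'}}_{k,hi}\le1$.  The exponents
$\theta$ and $\theta'$ cover the two cases of \eqref{eq:tangent}, so
\[
  |1-\xi|\le A(\theta)\xi^\theta+\frac8h\xi^{\theta'}\qquad(\xi>0).
\]
Minkowski's inequality now gives
$e^D\le A(\theta)e^{|\theta|\Delta}+8/h$, which implies (iii).
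\end{proof}

\section{Switching of power weights}\label{sec:optimal}

\subsection{The averaged inequality}

Let $p(r)=1/(\pi\cosh r)$.  This is the density of
$r=\log\tan(\pi v/2)$ for $v$ uniform on $(0,1)$, and then
$\tanh r=-\cos\pi v$.  Fix
\[
  \omega\ge\tfrac12\max\{\Lambda,\log2\},\qquad
  0<\eta\le\tfrac14,\qquad\text{an integer }h\ge\eta^{-3},
\]
and an offset $o\in\R$.  Set
\[
  j(r)=\Bigl\lfloor\frac{r+o}{\eta}\Bigr\rfloor,\qquad
  \gamma=\log\coth\frac\omega2,\qquad
  \beta=\frac1{\sinh\omega}=\sinh\gamma .
\]
Then $2e^{-\omega}\le\gamma\le\beta\le Ce^{-\omega}$.  If
$\omega=\Lambda/2$, then $e^{-\gamma}=\varrho$.  The level sets of
$j(\cdot)$ are intervals of length $\eta$, called cells.

We measure the effect of a step with exponent $hj(r')$ on $V_k(hj(r))$,
and average it against
\[
  d\nu=p(r+\omega)\,p(r')\,dr\,dr' .
\]
The reference configuration is $\ell(r)=\cosh\omega+\sinh\omega\tanh r$,
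which increases from $e^{-\omega}$ to $e^\omega$.  For $x=r'-r\ne0$, put
\[
  \theta=\theta(r,r')=\frac{\ell(r)}{\ell(r)-\ell(r')}
  =-\frac{\beta\cosh(r+\omega)\cosh r'}{\sinh x}.
\]
Thus $\theta>1$ for $r>r'$, and $\theta<0$ for $r<r'$.  Moreover,
\begin{equation}\label{eq:kernel}
  |\theta|\,d\nu=\frac{\beta}{\pi^2|\sinh x|}\,dr\,dx,
  \qquad
  \frac1{|\theta|}\le|e^{2x}-1| .
\end{equation}
The inequality uses $\cosh(r+\omega)\cosh r'\ge e^{\omega-x}/4$.  The
translation invariance of $|\theta|\,d\nu$ in $r$ is the key property.

Divide the plane into three regions, and define $B(r,r')$ and $M(r,r')$ by
\[
  (B,M)=\begin{cases}
   (0,0),&x>\log(1/\eta)\quad\text{(far)},\\
   (1,1),&x\le\log(1/\eta),\ |\theta|>1/(4\eta)\quad\text{(steep)},\\
   \bigl(\log A(\theta)+\frac8{hA(\theta)},\,|\theta|\bigr),
     &\text{otherwise}\quad\text{(regular)}.
  \end{cases}
\]
The diagonal counts as steep.  Since $|e^{2x}-1|\le4|x|$ for
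$|x|\le1/4$, regular pairs have $|x|\ge\eta$, and so lie in different
cells.  Steep pairs satisfy $1/|\theta|\le4\min\{\eta,|x|\}$.
Everywhere,
\begin{equation}\label{eq:BM}
  |B|\le C\log(1/\eta),\qquad 0\le M\le1/\eta .
\end{equation}
For a nondecreasing sequence $z$, let
$G_z(r,r')=B+M\Delta_{j(r)j(r')}z$.  The three parts of
Lemma~\ref{lem:affine} give
\begin{equation}\label{eq:step}
  \tfrac12(V_{k+1}-V_k)\bigl(hj(r)\bigr)\le G_{z(k)}(r,r')
  \qquad\text{whenever }\tau_k=hj(r').
\end{equation}

\begin{proposition}\label{prop:average}
Every nondecreasing sequence $z$ with values in $[\log a,\log b]$
satisfies
\[
  \int G_z\,d\nu\le-\gamma-\beta\Bigl(\omega-\frac\Lambda2\Bigr)
  +C\beta\omega\eta^{3/4}.
\]
\end{proposition}

\begin{proof}
We first compute $\int\log A(\theta)\,d\nu$.  The classical integral
$\int_0^1\log|y-\cos\pi v|\,dv$ equals $-\log2$ for $|y|\le1$, and
$\gamma-\log2$ for $y=\cosh\gamma=\coth\omega$.  Hence
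\[
  \int_\R\log\Bigl|1-\frac{\ell(r)}{\ell(r')}\Bigr|\,p(r')\,dr'=-\gamma
  \qquad(r\in\R).
\]
By \eqref{eq:kernel} and $\int_\R x/\sinh x\,dx=\pi^2/2$, the pairs
$(r,r')$ that lie on opposite sides of any given point have
$|\theta|\,d\nu$-measure $\beta/2$.  The total increase of $\log\ell$ is
$2\omega$, so
\[
  \int|\theta|\,|\log\ell(r)-\log\ell(r')|\,d\nu=\beta\omega .
\]
Equality holds in \eqref{eq:tangent} at $\xi=\ell(r)/\ell(r')$.
Consequently,
\begin{equation}\label{eq:exact}
  \int\log A(\theta)\,d\nu=-\gamma-\beta\omega .
\end{equation}

Next we bound the integral of $|B-\log A(\theta)|$.  Let
$R=2\omega+\log(1/\eta)$.  By \eqref{eq:A}, the integrand is at most
$C(1+|r+\omega|+|r'|+\log^+(1/|x|))$.  The set $|r|>R$ therefore
contributes at most $CRe^{\omega-R}\le C\beta R\eta$.  On $|r|\le R$, we
use
\[
  \frac{|B-\log A(\theta)|}{|\theta|}\le
  \begin{cases}
    2x+1&\text{(far)},\\
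    C\min\{\eta,|x|\}^{7/8}&\text{(steep)},\\
    C\eta&\text{(regular)}.
  \end{cases}
\]
The first bound follows from \eqref{eq:kernel} and the identity
$-\log A(\theta)=|\theta|\log(1+1/|\theta|)+\log(1+|\theta|)$ for
$\theta<0$.  The second follows from
$1+|\log A(\theta)|\le C|\theta|^{1/8}$ for $|\theta|>1$.  The third
follows from \eqref{eq:A}, $1/|\theta|\le\eta^{-2}$, and
$h\ge\eta^{-3}$.  Integrating against the kernel in \eqref{eq:kernel}
gives at most $C\beta R\eta^{7/8}\log(1/\eta)$.  Together with
\eqref{eq:exact}, this yields
\begin{equation}\label{eq:B}
  \int B\,d\nu\le-\gamma-\beta\omega+C\beta\omega\eta^{3/4}.
\end{equation}

Finally, $\Delta_{j(r)j(r')}z$ is the sum of $z_l-z_{l-1}$ over the cells
$l$ that meet the segment between $r$ and $r'$.  For fixed $l$ and $x$,
this restricts $r$ to an interval of length $|x|+\eta$.  The coefficient
of $z_l-z_{l-1}$ in $\int G_z\,d\nu$ is thus at most
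\[
  \frac\beta{\pi^2}\int_\R
  \bigl(\mathbf 1_{|x|\ge\eta}+4\min\{\eta,|x|\}\bigr)
  \frac{|x|+\eta}{|\sinh x|}\,dx
  \le\frac\beta2+C\beta\eta\log\frac1\eta .
\]
The increments are nonnegative and sum to at most $\Lambda\le2\omega$.
Adding \eqref{eq:B} completes the proof.
\end{proof}

\subsection{Random exponents of logarithmic size}

Independent exponents perform the averaging over $r'$ in a single step.

\begin{theorem}\label{thm:random}
Let $d\in\{0,1\}$ and $0<\delta\le1/2$.  There are constants $C_\delta$
and $\kappa_\delta$ with the following property.  For each
$\kappa\ge\kappa_\delta$, there is a law on the integers in
$[0,C_\delta\log\kappa]$ such that independent exponents with this law
give
\[
  \E\log\frac{\norm{g_k}}{\norm{g_0}}
  \le C_\delta\log^2\kappa-\frac{2k}{\kappa^{1/2+\delta}}
\]
for all $k$, all $g_0\ne0$, and all $H$ of condition number at most
$\kappa$.
\end{theorem}

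\begin{proof}
Take $\omega=(\frac12+\delta)\Lambda$, $o=2\omega$, and
$h=\lceil\eta^{-3}\rceil$.  Let $\tau_k=hj(r')$, where $r'$ has density
$p$ conditioned on $|r'|\le2\omega$.  Then $0\le\tau_k\le4\omega h/\eta$.
Define
\begin{equation}\label{eq:Phi}
  \Phi_k=\frac12\int_\R V_k\bigl(hj(r)\bigr)\,p(r+\omega)\,dr .
\end{equation}
The conditioning changes the law of $r'$ by at most $Ce^{-2\omega}$ in
total variation, and $|G_z|\le C\omega/\eta$ by \eqref{eq:BM}.  Given the
past, \eqref{eq:step} and Proposition~\ref{prop:average} therefore bound
the expectation of $\Phi_{k+1}-\Phi_k$ by
\[
  -\gamma-\beta\delta\Lambda
  +C\beta\Lambda\bigl(\eta^{3/4}+e^{-\omega}/\eta\bigr).
\]
This is at most $-\gamma\le-2\kappa^{-1/2-\delta}$ if $\eta=\eta(\delta)$
is small and $\kappa_\delta$ is large.  By \eqref{eq:shift} and
\eqref{eq:sandwich},
$\log(\norm{g_k}/\norm{g_0})\le\Phi_k-\Phi_0+C\Lambda\omega h/\eta$.
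\end{proof}

\subsection{The Chebyshev rate for a universal sequence}

We now use \eqref{eq:schedule}.  Assume $\kappa\ge2$, and take
$\omega=\Lambda/2$.  The steps $2^s\le k<2^{s+1}$ form \emph{epoch} $s$.
For $s\ge2$, choose
\[
  \eta=s^{-2},\qquad h=s^{11},\qquad o=s .
\]
In this epoch, $|r_k|\le\log(2^{s+2}/\pi)\le s$, so
$\tau_k=hj(r_k)\in[0,2s^{14}]$.

The numbers $\sum_ie_i2^{-i-1}$ form the van der Corput sequence
\cite{KN}.  A run of $2^m$ indices starting at a multiple of $2^m$ gives
$2^m$ points with spacing $2^{-m}$.  The first $n$ indices of the epoch
split into at most $s$ such runs.  Hence, for every interval
$I\subset\R$,
\begin{equation}\label{eq:discrepancy}
  \Bigl|\#\{2^s\le k<2^s+n:r_k\in I\}-n\int_Ip\Bigr|\le s,
  \qquad1\le n\le2^s .
\end{equation}
The remaining difficulty is that the slopes $z(k)$ could move in step
with the exponents.  We exclude this by bounding their total variation
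in $k$.

\begin{lemma}\label{lem:epoch}
For $s\ge2$ and $1\le n\le2^s$, whatever the state at the start of the
epoch,
\[
  V_{2^s+n}(0)-V_{2^s}(0)\le-2\gamma n(1-Cs^{-1/2})+C\Lambda s^{14}.
\]
\end{lemma}

\begin{proof}
Renumber these steps as $k=0,\dots,n-1$, and write $j_k=j(r_k)$.  Scale
$H$ so that $a=1$; all slopes then lie in $[0,\Lambda]$.  If
$\Lambda>2s$, then $\gamma n\le C$, and Lemma~\ref{lem:monotone} proves
the claim.  We may therefore assume
\[
  \Lambda\le2s,\qquad V_0(0)-V_n(0)\le2\gamma n .
\]

\emph{Total variation.}
Put $\psi(r)=\min\{1,e^r\}+\beta$, fix $\bar r\in\R$, and let
$l\le j(\bar r)+1$.  By Lemma~\ref{lem:affine}(ii), $V_k(hl)$ can
increase only at steps with $j_k\le l$.  By \eqref{eq:discrepancy}, there
are at most $Cn\psi(\bar r)+s$ such steps, and each increase is at most
$2\Lambda$.  By \eqref{eq:shift}, the net decrease is at most
$2\gamma n+h|l|\Lambda$.  Total variation equals the net decrease plus
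twice the sum of the increases.  Thus
\begin{equation}\label{eq:variation}
  \sum_{k<n}|V_{k+1}(hl)-V_k(hl)|
  \le Cs\bigl(n\psi(\bar r)+h(1+|l|)\bigr).
\end{equation}

\emph{Sampling.}
Let $\zeta_l(k)=(V_k(hl+h)-V_k(hl))/h$ and
$Z_l=n^{-1}\sum_{k<n}\zeta_l(k)$.  The sequence $Z$ is nondecreasing,
with values in $[0,\Lambda]$.  Let $p_j$ be the integral of $p$ over cell
$j$.  We claim that, for $j,l\le j(\bar r)$,
\begin{equation}\label{eq:sampling}
  \Bigl|\sum_{k:\,j_k=j}z_l(k)-np_jZ_l\Bigr|
  \le Cs^2\Bigl(\frac{n\psi(\bar r)}h+1+|l|\Bigr).
\end{equation}
Indeed, by \eqref{eq:FV} and \eqref{eq:variation}, the sum of
$|z_l(k)-\zeta_l(k)|$ over these $k$ is bounded by the right-hand side.
Here the term $k=0$, if present, is bounded by $\Lambda$.  Summation by
parts, as in Koksma's inequality \cite{KN}, and \eqref{eq:discrepancy}
give
\[
  \Bigl|\sum_{k<n}(\mathbf 1_{j_k=j}-p_j)\zeta_l(k)\Bigr|
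  \le s\Bigl(\Lambda+\sum_{k<n}|\zeta_l(k+1)-\zeta_l(k)|\Bigr).
\]
Applying \eqref{eq:variation} at $l$ and $l+1$ proves
\eqref{eq:sampling}.

\emph{Averaging.}
Fix $r$.  Average \eqref{eq:step} over $r'$ in cell $j_k$, with density
$p/p_{j_k}$, and sum over $k$.  This gives
\begin{equation}\label{eq:summed}
  \tfrac12(V_n-V_0)\bigl(hj(r)\bigr)
  \le\int_{-3s}^{3s}\frac{p(r')}{p_{j(r')}}
     \sum_{k:\,j_k=j(r')}G_{z(k)}(r,r')\,dr' .
\end{equation}
Apply \eqref{eq:sampling} with $\bar r=\max\{r,r'\}$.  If $M\ne0$, then
$r'\le r+2\log s$, and so $\psi(\bar r)\le s^2\psi(r)$.  The indices $l$
involved satisfy $|l|\le Cs^2(s+|r|)$.  By \eqref{eq:BM} and
\eqref{eq:discrepancy}, the inner sum in \eqref{eq:summed} therefore
differs from $np_{j(r')}G_Z(r,r')$ by at most
\[
  Cs^6\bigl(n\psi(r)/h+s+|r|\bigr).
\]
Also $p(r')/p_{j(r')}\le Cs^2$, and
$n\int_{|r'|>3s}|G_Z|\,p(r')\,dr'\le C2^ss^3e^{-3s}\le C$.  Hence
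\[
  \tfrac12(V_n-V_0)\bigl(hj(r)\bigr)
  \le n\int_\R G_Z(r,r')p(r')\,dr'
     +Cs^9\Bigl(\frac{n\psi(r)}h+s+|r|\Bigr).
\]
Integrate against $p(r+\omega)$.  Since $\omega\le s$, one has
$\int\psi(r)p(r+\omega)\,dr\le C\beta s$.  With $\Phi$ as in
\eqref{eq:Phi}, Proposition~\ref{prop:average} gives
\[
  \Phi_n-\Phi_0\le n\bigl(-\gamma+C\beta s^{-1/2}\bigr)+Cs^{10}.
\]
By \eqref{eq:shift}, the left-hand side differs from
$\frac12(V_n-V_0)(0)$ by at most $C\Lambda s^{14}$.  Since
$\beta\le C\gamma$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\in\{0,1\}$, and use the exponents \eqref{eq:schedule} in
\eqref{eq:method}.  For every $\kappa\ge2$, every $H$ of condition number
at most $\kappa$, and every $g_0$,
\begin{equation}\label{eq:main}
  \norm{g_k}\le\kappa^{C\log^{15}k}
  \Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{k(1-C/\sqrt{\log k})}
  \norm{g_0},\qquad k\ge2 .
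\end{equation}
Consequently, $\limsup_k\norm{g_k}^{1/k}\le\varrho$.  For each
$\delta>0$ there is $C_\delta$ such that \eqref{eq:complexity} implies
$\norm{g_k}\le\varepsilon\norm{g_0}$ for all $\varepsilon\in(0,1)$.  If
$d=0$, no step exceeds the Cauchy step, and $f(x_k)$ is nonincreasing.
\end{theorem}

\begin{proof}
Use \eqref{eq:increment} for the first four steps.  Then add
Lemma~\ref{lem:epoch} over the complete epochs and the final partial
epoch.  One has
\[
  \sum_{2\le s\le\log_2k}2^ss^{-1/2}\le\frac{Ck}{\sqrt{\log k}},\qquad
  \sum_{s\le\log_2k}s^{14}\le C\log^{15}k .
\]
Since $\log\norm{g_k}^2\le V_k(0)$, with equality at $k=0$, we obtain
\eqref{eq:main}.

Let $y=2k/\sqrt\kappa$, so that $\gamma k\ge y$ and
$\Lambda\log^{15}k\le C(\Lambda^{16}+\log^{16}y)$.  Condition
\eqref{eq:complexity} gives $y\ge C_\delta\Lambda^{16}$.  For large
$C_\delta$, the factor multiplying $\norm{g_0}$ in \eqref{eq:main} is
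therefore at most $e^{-y/(1+\delta)}\le\varepsilon$.  The last assertion
follows from $\mu_{\tau_k}\ge\mu_0$.
\end{proof}

The same estimate applies to the cone dynamics of \cite{YYCone}.  On the
cone of pairs $(u,(I-\alpha H)u)$, where $1/\alpha$ lies between the
extreme eigenvalues of $H$, let
\[
  T_\tau(u,v)=\bigl(v,\,v-Hv/\mu_\tau(u)\bigr),\qquad T_\tau(0,0)=(0,0).
\]
The growth radius of a homogeneous self-map $T$ of this cone is
$\operatorname{rad}(T)=\inf_m\sup_{\norm{w}=1}\norm{T^mw}^{1/m}$.  Every
$T_\tau$ has the radius of steepest descent, but their products need not.

\begin{corollary}\label{cor:cone}
Let $T^{(s)}$ be the composition of the maps $T_{\tau_k}$ over epoch
$s\ge2$.  If $\kappa\ge2$ bounds the condition number of $H$, then
\[
  \operatorname{rad}(T^{(s)})^{1/2^s}
  \le\kappa^{Cs^{14}/2^s}\varrho^{\,1-C/\sqrt s}.
\]
Thus periodic switching among finitely many weights gives a
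state-uniform factor per step as close to $\varrho$ as desired.
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich}, a unit state has $V(0)\le2\Lambda$.
Lemma~\ref{lem:epoch}, with $n=2^s-1$ and $n=2^s$, bounds the two
components of its image.  Take $m=1$ in the definition of the radius.
\end{proof}

\begin{remark}
The factor $\varrho$ cannot be lowered in a dimension-free estimate.  For
each $k$, there are $H$ of order $k+1$ with spectrum in $[a,b]$ and
$g_0\ne0$ such that $\norm{P(H)g_0}\ge\varrho^k\norm{g_0}$ for all
polynomials $P$ of degree at most $k$ with $P(0)=1$ \cite{Greenbaum}.

The powers of $H$ do not change the leading count of matrix--vector
products.  If $g_k,Hg_k,\dots,H^mg_k$ are stored, one product gives
$H^{m+1}g_k$.  This determines all moments up to order $2m+2$, and the
corresponding list for $g_{k+1}$.  Hence $k$ steps need
$k+O(\log^{14}k)$ products.
\end{remark}

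\section{Switching between BB1 and BB2}\label{sec:two}

Throughout this section, $d=1$ and $\tau_k\in\{0,1\}$.  Scale $H$ so that
$b=1$; then $1\le\alpha_k\le\kappa$.  By Lemma~\ref{lem:monotone}, it
suffices to force a large average step.  We use a dichotomy.  If the
residual polynomial fails to decay at many spectral scales, the average
step is already large.  Otherwise it decays throughout a wide window.  A
run of BB2 steps then suppresses the components above the window, and a
BB1 step taken at a random time is long.

\subsection{Live spectral scales}

Let $P_n(\lambda)=\prod_{k<n}(1-\alpha_k\lambda)$, and fix an integer
$N\ge1$.

\begin{definition}
A point $\lambda\in(0,1]$ is \emph{live} at time $n\ge N$ if
$|P_n(\lambda)|\ge e^{-\lambda N/4}$.
\end{definition}

The next lemma is an elementary relative of the $\cos\pi\rho$
minimum-modulus theorem \cite{Boas}.

\begin{lemma}\label{lem:live}
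Let $N\le n_1\le\dots\le n_q$.  Suppose that $\lambda_i$ is live at time
$n_i$ for each $i$, and that $\lambda_{i+1}\le\lambda_i/2$.  Then
$\sum_{k<n_q}\alpha_k\ge(17/16)^qN/2$.
\end{lemma}

\begin{proof}
The function $S_n(\lambda)=\lambda^{-1}\sum_{k<n}\log(1+\alpha_k\lambda)$
increases in $n$ and decreases in $\lambda$.  On $(0,1]$, it lies between
$n/2$ and $\sum_{k<n}\alpha_k$.  For $\xi\ge1$,
\[
  |1-\xi^2|^{1/8}\le\xi^{1/4}\le1+\frac{\xi-1}4
  \le\frac{(1+\xi/2)^2}{1+\xi},
\]
and the inequality between the outer terms is trivial for $0\le\xi\le1$.
Take logarithms at $\xi=\alpha_k\lambda$ and sum over $k<n$.  If
$\lambda$ is live at time $n$, this gives
\[
  8\bigl(S_n(\lambda/2)-S_n(\lambda)\bigr)
  \ge S_n(\lambda)+\lambda^{-1}\log|P_n(\lambda)|\ge\tfrac12S_n(\lambda).
\]
Apply this at $(\lambda_1,n_1),\dots,(\lambda_q,n_q)$ in turn, and use
monotonicity.
\end{proof}

\subsection{One random cycle}

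In this subsection, $\kappa$ exceeds a sufficiently large absolute
constant.  Set
\[
  K=4\bigl\lceil\tfrac14e^{\Lambda^{1/3}/50}\bigr\rceil,\qquad
  J=\lceil18\log K\rceil,\qquad Q=K^{70J+5},
\]
and, for $1\le j\le J$,
\[
  L_j=Q^j,\qquad \lambda_j^-=K^{-70J-3}/L_j,\qquad \lambda_j^+=K/L_j .
\]
Since $70\cdot18^2/50^3<1/3$, one has $Q^{J+1}\le\kappa^{1/3}$.  In
particular, $\lambda_j^-\ge\kappa^{-1/3}$.  Also $(17/16)^J>2K$.  Choose
a multiple $N$ of $L_J$ in $[4\kappa/K,5\kappa/K]$.

A \emph{cycle} consists of $N$ BB2 steps, followed by $J$ phases of $N$
steps each.  Phase $j$ is divided into blocks of length $L_j$.  In each
block, one position is chosen uniformly and independently and receives a
BB1 step.  All other steps are BB2.  The length of the cycle is
$(J+1)N\le\kappa/\sqrt K$.

Count time from the start of the cycle, and scale the state so that
$V_0(0)=0$.  By \eqref{eq:sandwich} and Lemma~\ref{lem:monotone},
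$\norm{g_0}\le1$ and $\norm{g_k}^2\le\kappa^8$ for all $k$.

A block of phase $j$ is \emph{eligible} if the preceding steps of the
cycle sum to at most $KN$, and no point of $(\lambda_j^-,\lambda_j^+)$ is
live at its start.  It is \emph{productive} if its own steps sum to at
least $K^2L_j$, or if $\norm{g_k}^2<\kappa^{-11}$ for some index $k$ in
the block.

\begin{lemma}\label{lem:block}
Given the past, an eligible block is productive with probability at least
$1/8$.
\end{lemma}

\begin{proof}
Drop the index $j$.  Let $\hat g_i$ and $\hat\alpha_i$, $i\ge0$, be the
gradients and steps obtained by using only BB2 from the start of the
block.  The actual run follows this one until its BB1 step.  We may
assume that
\begin{equation}\label{eq:quiet}
  \sum_{i<L/2}\hat\alpha_i<K^2L,\qquad
  \norm{\hat g_i}^2\ge\kappa^{-11}\quad(i\le L/2).
\end{equation}
Otherwise every position in the second half makes the block productive.

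Call $n\in[L/4,L/2)$ \emph{good} if
$\sum_{l\le i<n}\hat\alpha_i\le K^3(n-l)$ for all $0\le l<n$.  Starting
from the right, cover the other times $n$ greedily by disjoint intervals
$(l,n]$ that violate this inequality.  By \eqref{eq:quiet}, their total
length is at most $L/K$.  Hence at least $L/8$ times are good.  We show
that $\mu_0(\hat g_n)\le1/(K^2L)$ at every good $n$.  A BB1 step at
position $n+1$ then makes the block productive.

Fix a good $n$.  Below, liveness refers to the start of the block.  The
\emph{mass} of an eigenvalue $\lambda$ at time $i$ is $\lambda$ times the
squared norm of the corresponding component of $\hat g_i$.  Thus
$1/\hat\alpha_{i+1}$ is the mean eigenvalue with respect to these masses.

Let $R_0(i)$ be the total mass of the eigenvalues that are at most
$\lambda^-$ or are not live.  Since $\lambda^-K^2L\le1/2$, components
with $\lambda\le\lambda^-$ stay between one half of their initial size
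and that size for $i\le n$.  Their mass is therefore at most
$4\lambda^-\norm{\hat g_n}^2$.  Every component grows by a factor of at
most $e^{\lambda K^2L}\le e^{\lambda N/8}$ during this time.  So the
eigenvalues above $\lambda^-$ that are not live have total mass at most
$e^{-\lambda^-N/4}\le\lambda^-\kappa^{-11}$.  Consequently,
\[
  R_0(i)\le Y:=5\lambda^-\norm{\hat g_n}^2,\qquad 0\le i\le n .
\]

The remaining eigenvalues are live and at least $\lambda^+$.  Partition
$(0,1]$ into bands $(y,5y/4]$, where $y$ runs over the positive powers of
$4/5$.  Let $y_1<\dots<y_m$ be the left endpoints of the bands containing
such eigenvalues; then $y_q\ge\lambda^+/2$.  Points from every fifth of
these bands are separated by factors larger than $2$.  Hence eligibility
and Lemma~\ref{lem:live} give $m\le5J$.  Let $X_q(i)$ be the mass of the
remaining eigenvalues in band $q$, and let $R_q=R_{q-1}+X_q$.  With
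$y_0=0$, we prove by induction on $q$ that
\begin{equation}\label{eq:bands}
  R_q(i)\le U_q(i):=K^{13q}\bigl(40J+y_q(n-i)\bigr)^{4q}
  \bigl(Y+\kappa^8e^{-\lambda^+i/4}\bigr),\qquad0\le i\le n .
\end{equation}
This is a quantitative form of the component induction of
\cite{Raydan,DaiLiao}.  The case $q=0$ has been proved.

Let $q\ge1$.  Let $l$ be the last time in $[0,i]$ with
$X_q(l)\le5R_{q-1}(l)$, or let $l=0$ if there is none.  In both cases
$X_q(l)\le5U_{q-1}(l)$, because $X_q(0)\le\kappa^8$.  For $l<l'\le i$, more
than $5/6$ of the mass lies above $y_q$, so
$\hat\alpha_{l'+1}\le6/(5y_q)$.  On band $q$, this gives
$y_q\le\hat\alpha_{l'+1}\lambda\le3/2$.  Each of the steps
$l+2,\dots,i-1$ therefore multiplies $X_q$ by at most $e^{-y_q}$.  Since
$n$ is good, each of the steps $l$ and $l+1$ that precedes time $i$
multiplies it by at most $2K^6(1+y_q(n-l))^2$.  Thus
\[
  X_q(i)\le150K^{12}\bigl(1+y_q(n-l)\bigr)^4e^{-y_q(i-l)}U_{q-1}(l).
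\]
Because $q\le5J$ and $y_q\ge\lambda^+/2$,
\[
  \Bigl(\frac{40J+y_q(n-l)}{40J+y_q(n-i)}\Bigr)^{4q}\le e^{y_q(i-l)/2},
  \qquad e^{\lambda^+(i-l)/4}\le e^{y_q(i-l)/2}.
\]
Hence $X_q(i)\le150U_q(i)/K$.  Since also $R_{q-1}(i)\le U_q(i)/K$, this
proves \eqref{eq:bands}.

Take $q=m$ and $i=n$.  For large $\kappa$, one has $(40J)^4\le K$ and
$\kappa^8e^{-K/16}\le\lambda^-\kappa^{-11}$.  Therefore
\[
  \mu_0(\hat g_n)=\frac{R_m(n)}{\norm{\hat g_n}^2}
  \le6K^{70J}\lambda^-\le\frac1{K^2L}. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cycle}
From every state with $g_0\ne0$, a cycle decreases $V_k(-8)$ by at least
$1$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Suppose that the decrease is less than $1$.  By Lemma~\ref{lem:monotone},
the steps of the cycle sum to less than $4\kappa\le KN$.  Also
$V_0(-8)\ge V_0(0)=0$, so \eqref{eq:sandwich} gives, for every index $k$
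in the cycle,
\[
  \log\norm{g_k}^2\ge V_{k+1}(0)-2\Lambda
  \ge V_{k+1}(-8)-10\Lambda\ge-11\Lambda .
\]
Hence at most a fraction $1/K$ of the $N/L_j$ blocks of any phase $j$ are
productive.

If every phase contained an ineligible block, we would obtain points
$\lambda_j\in(\lambda_j^-,\lambda_j^+)$, $1\le j\le J$, that are live at
increasing times.  Since $\lambda_{j+1}^+=\lambda_j^-/K$, this
contradicts Lemma~\ref{lem:live}.  So in some phase at most a fraction
$1/K\le1/16$ of the blocks are ineligible or productive.

By Lemma~\ref{lem:block}, the number of such blocks in phase $j$
stochastically dominates a binomial variable with parameters
$N/L_j\ge\sqrt\kappa$ and $1/8$.  Chernoff's inequality and a union bound
show that the event in question has probability at most
$Je^{-\sqrt\kappa/64}\le1/2$.
\end{proof}

\subsection{An unbounded gain from the two classical steps}

\begin{theorem}\label{thm:two}
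There is a random sequence $(\tau_k)$ in $\{0,1\}$, with a law that does
not depend on the problem, such that the resulting sequence of BB1 and
BB2 steps satisfies
\[
  \E\norm{g_k}^2\le2\kappa^8
  \exp\Bigl(-\frac{c\,e^{c(\log\kappa)^{1/3}}}{\kappa}\,k\Bigr)
  \norm{g_0}^2
\]
for every $H$ of condition number at most $\kappa$, every $g_0$, and
every $k\ge0$.
\end{theorem}

\begin{proof}
Choose $m_0\ge2$ so that Proposition~\ref{prop:cycle} applies with $2^m$
in place of $\kappa$ for all $m\ge m_0$.  Let $n_m$ be the length of the
corresponding cycle.  Then $n_m\to\infty$ and $n_m\le2^me^{-cm^{1/3}}$.
In stage $q=1,2,\dots$, run $\lfloor2^q/(m^2n_m)\rfloor$ independent
cycles of type $m$ for each $m\ge m_0$.

Stage $q$ has at most $2^q$ steps.  For $k\ge4$, the first $k$ steps
therefore include a complete stage with $2^q>k/4$.  Hence, for all $k$,
they include at least $k/(4m^2n_m)-1$ cycles of type $m$.

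Take $m=\max\{m_0,\lceil\log_2\kappa\rceil\}$.  No step increases
$V_k(-8)$.  By Proposition~\ref{prop:cycle}, each cycle of type $m$
multiplies $\E e^{V_k(-8)}$ by at most $(1+e^{-1})/2<e^{-1/3}$.  Using
\eqref{eq:shift} and \eqref{eq:sandwich}, we obtain
\[
  \E\norm{g_k}^2\le2\kappa^8\exp\Bigl(-\frac{k}{12m^2n_m}\Bigr)
  \norm{g_0}^2 .
\]
The factor $m^2$ is absorbed by decreasing $c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A fixed spectral weight has no effect on the worst-case factor of the BB
method.  A prescribed sequence of weights can improve that factor all the
way to the Chebyshev bound.  Neither delay nor nonmonotonicity is needed
for this, since the same sequence works with steps no longer than the
Cauchy step.  Switching already gives an unbounded gain with only BB1 and
BB2.

These are complexity results in exact arithmetic.  We have not optimized
the powers of $s$ in \eqref{eq:schedule} or the constants in
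Section~\ref{sec:two}, and the schedules are not proposed as practical
algorithms.  The results do not determine the typical rate of a fixed BB
rule.  We also leave open whether a prescribed sequence of bounded
exponents can achieve complexity $\kappa^{1-c}$, and whether
Theorem~\ref{thm:two} has a deterministic counterpart.

\end{document}
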